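\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textsc{What Is a Half-Full Basket Worth?\\ Sharp Bounds for Bayesian Sparse Portfolios\\ with Symmetric Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Guarantees for sparse portfolios usually (1) assume that the efficient portfolio is nearly sparse; (2) restrict the covariance matrix; (3) use a benchmark that no investor can attain. We drop all three for a Bayesian mean-variance investor who observes $T$ i.i.d.\ Gaussian returns on $p$ assets. Suppose the covariance is known and the efficient weights have independent centered Gaussian priors. Then for every covariance matrix, every $p$ and every $T$, a thresholding rule that holds half of the assets on average keeps at least $92.8\%$ of the expected utility of the best unrestricted rule. We find the sharp constant for every fraction of assets, and it survives a hard cap on holdings up to $O(p^{-1/12})$. For average holdings, the same curve holds asymptotically for all independent symmetric priors when $T\theta/p\to0$, where $\theta$ is the prior mean of the maximal squared Sharpe ratio per period. Under Gaussian priors it is also attained with unknown covariance when $p\ge T\to\infty$ and $\theta\to0$. For general sign-symmetric priors and known covariance, $k$ assets keep the fraction $k/p$, and this is again sharp.

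\medskip
\noindent\textit{Keywords}: Sparse Portfolios, Cardinality Constraint, Estimation Risk, Ridge Portfolio, High Dimensions

\medskip
\noindent\textit{JEL Classifications}: C11, C55, C58, G11
\end{abstract}

\section{Introduction}

How much does an investor give up by holding only some of the available stocks? \citet{seregina} reports that a ``basket half full'' can perform as well out of sample as the whole universe, and proposes de-biased and post-Lasso rules for choosing one. The theory for the de-biased rule requires the efficient portfolio to have $o(\sqrt T/\log p)$ nonzero weights, so the success of a small basket is built into the assumptions. The same holds for the recent screening theory of \citet{uematsu}, which needs the efficient weights to be at least approximately sparse once factors are removed. Yet the evidence in \citet{kns} and \citet{glp} casts doubt on sparse population models, while sparse portfolios continue to do well in data \citep{brodie,ao,afshar}. This paper determines the cost of a small basket without assuming that the market is sparse.

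Without some further idea, no bound is possible. Let $\iota$ be the vector of ones, and let returns have mean $\epsilon\iota$ and covariance $I-(1-\epsilon)\iota\iota'/p$. The maximal squared Sharpe ratio is $\epsilon p$. Every proper principal submatrix of the covariance has eigenvalues at least $1/p$, so $p-1$ assets deliver at most $\epsilon^2p^2$. For small $\epsilon$, omitting one stock destroys almost everything. Accordingly, general results on sparse approximation involve condition numbers or $\ell_1$-norms \citep{ssz,daskempe}; see \citet{lin} for a recent computational barrier of this kind.

An investor, however, does not hold the efficient portfolio. She holds what she has been able to learn about it. As in \citet{dnx}, we take as the benchmark the best feasible rule of a Bayesian investor. Our finding is that if her prior does not say which positions should be long and which short, the portfolio she learns cannot have the fragile structure of the example, whatever the correlations. Let $Z$ be standard normal with density $\varphi$, define $z_q$ by $\Pr(|Z|>z_q)=q$, and put
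\begin{equation}\label{psi}
\psi(q)=\E[Z^2;\,|Z|>z_q]=q+2z_q\varphi(z_q).
\end{equation}
With $T$ i.i.d.\ Gaussian returns on $p$ assets and an arbitrary positive definite covariance matrix, we prove the following.
\begin{enumerate}
\item[(1)] With known covariance and independent centered Gaussian priors on the efficient weights, a rule that holds $qp$ assets on average keeps the fraction $\psi(q)$ of the attainable expected utility. This holds for all $p$ and $T$, and an uncorrelated market is the worst case. A hard cap on holdings costs at most $O(p^{-1/12})$ more (Theorem \ref{t1}).
\item[(2)] In high dimensions the constant does not depend on the prior being Gaussian. With known covariance and $qp$ holdings on average, the fraction $\psi(q)-o(1)$ is kept uniformly over all independent symmetric priors with finite variances, as $T\theta/p\to0$. Here $\theta$ is the prior mean of the maximal squared Sharpe ratio per period (Theorem \ref{t2}).
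\item[(3)] The covariance need not be known. Under Gaussian priors, if $p\ge T\to\infty$ and $\theta\to0$, an explicit rule based on the singular sample covariance holds $(q+o(1))p$ assets on average. It keeps $\psi(q)-o(1)$ of the expected utility of an unrestricted investor who knows the covariance (Theorem \ref{t3}).
\item[(4)] With known covariance and any sign-symmetric prior with finite variances, a hard cap of $k$ assets keeps the fraction $k/p$. In this generality the bound is sharp (Theorem \ref{t4}).
\end{enumerate}

\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
Fraction of assets held, $q$ & 0.10 & 0.25 & 0.50 & 0.75\\
\midrule
Fraction of expected utility kept, $\psi(q)$ & 0.439 & 0.723 & 0.928 & 0.991\\
Fraction of ex ante Sharpe ratio kept, $\sqrt{\psi(q)}$ & 0.662 & 0.850 & 0.963 & 0.995\\
\bottomrule
\end{tabular}
\caption{\textit{The worst case over all covariance matrices in Theorem \ref{t1}(a), rounded down.}}
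\end{table}

The function $\psi$ is classical: it is the share of the sum of squares carried by the largest entries of a long i.i.d.\ Gaussian sequence \citep{gcd}. The difficulty lies in the correlations, since the discarded positions could add up to a large factor exposure or undo a hedge. \citet{litvak} study the largest entries of dependent Gaussian vectors in orthonormal bases, where the loss has no such cross terms. Determinantal sampling gives approximation bounds for arbitrary correlations \citep{gs,mutny}, but it selects the basket without looking at mean returns. In our worst-case market any such basket keeps only the fraction $q$. Summarizing a posterior mean by a sparse vector was proposed by \citet{hahn}. We know of no earlier result that gives the sharp fraction of value kept by such a summary, uniformly over covariance matrices.

The proofs use several known tools. Lemma \ref{l1} combines Hermite expansions with the majorization of Schur products due to \citet{bapat}. Lemma \ref{l2} is the sampling device of \citet{ht} and of Maurey \citep{pisier}. Theorem \ref{t4} uses the concavity of mutual information in a matrix signal-to-noise ratio \citep{lamarca,reeves}.

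Section 2 sets up the problem and the thresholding rule. Section 3 gives the rule for unknown covariance, and Section 4 adds tradable factors. Section 5 states the theorems and Section 6 concludes. All proofs are in the Appendix.

\subsection*{Notation}
We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $\|v\|_\Omega^2=v'\Omega v$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order and $\circ$ is the entrywise product. Functions of a symmetric matrix act on its eigenvalues. The letter $C$ denotes absolute constants that may change from line to line. We set $h(\lambda)=\lambda/(1+\lambda)$.

\section{Sparse Portfolios}

Given $m$, the excess returns $r_1,\dots,r_T\in\mathbb R^p$ are i.i.d.\ $\N(m,\Sigma)$ with $\Sigma$ positive definite. Their sample mean is $\widehat m$. A portfolio $v\in\mathbb R^p$, financed at the riskless rate, has utility
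\[
u(v)=2v'm-v'\Sigma v .
\]
A different risk aversion only rescales portfolios and utilities. The efficient portfolio is $w=\Sigma^{-1}m$, and $u(w)$ is the maximal squared Sharpe ratio. The investor has a prior on $w$ with $\theta=\E\,w'\Sigma w\in(0,\infty)$.

A \textit{rule} is a square-integrable, possibly randomized function of the returns. Let $\bar w=\E[w\mid\widehat m]$ and $U=\E\|\bar w\|_\Sigma^2$. Conditioning on the returns shows that every rule $v$ satisfies
\begin{equation}\label{basic}
\E u(v)=U-\E\|v-\bar w\|_\Sigma^2 .
\end{equation}
Thus $U$ is the best expected utility of any rule, including rules that use $\Sigma$. We compare it with
\[
U_k=\sup\{\E u(v):\E\|v\|_0\le k\},\qquad
U_k^{\mathrm{cap}}=\sup\{\E u(v):\|v\|_0\le k\text{ a.s.}\}.
\]
Both constraints are invariant to scaling. Hence $\sqrt U$, $\sqrt{U_k}$ and $\sqrt{U_k^{\mathrm{cap}}}$ are the largest values of the \textit{ex ante Sharpe ratio} $\E[v'm]/(\E[v'\Sigma v])^{1/2}$ in the three classes.

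When the prior has mean zero and covariance $A^2$ with $A=\operatorname{diag}(a_1,\dots,a_p)$ positive definite, we use the standardized quantities
\begin{equation}\label{std}
x=A^{-1}w,\qquad G=TA\Sigma A,\qquad \xi=TA\widehat m,\qquad s_j=\sqrt{G_{jj}} .
\end{equation}
Then $\xi=Gx+\zeta$, where $\zeta\sim\N(0,G)$ is independent of $x$, and $\tr G=T\theta$.

\subsection{Thresholded Ridge Portfolio}
If $w\sim\N(0,A^2)$, then $\bar w$ is a ridge portfolio. The case of equal $a_j$ is the prior of \citet{kns}. Algorithm \ref{a1} discards the positions that are small relative to their own standard deviation.

\begin{algorithm}[H]
\caption{Thresholded Ridge Portfolio}\label{a1}
\begin{algorithmic}[1]
\STATE Compute $\bar w=(\Sigma+A^{-2}/T)^{-1}\widehat m$.
\STATE Compute $\omega_j^2=\operatorname{Var}(\bar w_j)=[A^2-(A^{-2}+T\Sigma)^{-1}]_{jj}$.
\STATE Hold $\bar w_j\one\{|\bar w_j|>z_q\omega_j\}$ in asset $j$.
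\end{algorithmic}
\end{algorithm}

By \eqref{basic}, re-optimizing posterior expected utility on the selected assets, in the spirit of post-Lasso, can only improve this rule.

\section{Unknown Covariance}

When $\Sigma$ is estimated, errors in the ridge weights may leave the discarded positions exposed to common factors. Algorithm \ref{a2} buys this exposure back with a few additional assets. It also uses the continuous threshold of \citet{gao}. For a tuning parameter $\delta\in(0,1]$, let $g_\delta$ be the odd continuous function that equals $t$ on $[0,z_q]$, is linear on $[z_q,(1+\delta)z_q]$, and vanishes beyond.

\begin{algorithm}[H]
\caption{Thresholded Ridge Portfolio with Estimated Covariance}\label{a2}
\begin{algorithmic}[1]
\STATE Compute the unbiased sample variances $\widehat\sigma_j^2$ from the first $\lfloor T/2\rfloor$ returns, the unbiased sample covariance $\widehat\Sigma$ from the others, and $\widehat m$ from all of them.
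\STATE Put $\widehat s_j=\sqrt T a_j\widehat\sigma_j$, $\widehat G=TA\widehat\Sigma A$ and $\widehat x=(I+\widehat G)^{-1}\xi$.
\STATE Form the discarded part $y_j=\widehat s_j\,g_\delta(\widehat x_j/\widehat s_j)$ and its hedge $b=\widehat G(\widehat G+\delta^4I)^{-1}y$.
\STATE Draw $\lceil\delta p\rceil$ indices independently with probabilities $\pi_j=b_j^2/\|b\|^2$. Let $\widetilde b$ be the average of the corresponding vectors $(b_j/\pi_j)e_j$, where $e_j$ is the $j$th unit vector. If $b=0$, put $\widetilde b=0$.
\STATE Hold $A(\widehat x-y+\widetilde b)$.
\end{algorithmic}
\end{algorithm}

\section{Tradable Factors}

Our priors are symmetric about zero, which would be unreasonable for the equity premium. Tradable factors remove this objection. Let $r_t=\alpha+Bf_t+\varepsilon_t$, where $f_t$ contains $K$ i.i.d.\ Gaussian factor excess returns and $\varepsilon_t\sim\N(0,\Sigma_\varepsilon)$ is i.i.d.\ and independent of them. Suppose all covariances, and hence $B$, are known, and that $\alpha$ and the factor premia are independent under the prior.

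Positions $v$ in stocks and $v_f$ in factors earn $(v_f+B'v)'f_t+v'(r_t-Bf_t)$. Utility is therefore the sum of a factor term and a residual term, a decomposition also used by \citet{ao}. The investor collects the whole attainable factor term with $K$ holdings. The residual term is the problem of Section 2 for the observed returns $r_t-Bf_t\sim\N(\alpha,\Sigma_\varepsilon)$. Consequently the lower bounds of Theorems \ref{t1}, \ref{t2} and \ref{t4} hold with $K$ additional holdings whenever their assumptions hold for this residual problem. The prior on the factor premia only needs finite second moments.

\section{Theoretical Properties}

\subsection{Assumptions}
We use three nested classes of priors.
\begin{enumerate}
\item[\textbf{(A.1)}] (Sign symmetry) The law of $w$ is unchanged when the sign of any one coordinate is reversed.
\item[\textbf{(A.2)}] (Independence) The $w_j$ are independent and symmetric about zero, with variances $a_j^2\in(0,\infty)$.
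\item[\textbf{(A.3)}] (Normality) The $w_j$ are independent $\N(0,a_j^2)$ with $a_j>0$.
\end{enumerate}
Under (A.3) every efficient weight is nonzero almost surely. Assumption (A.2) includes Laplace, spike-and-slab and two-point priors, with a different law for each asset. Assumption (A.1) also allows arbitrary dependence among the sizes $|w_j|$. None of them restricts $\Sigma$.

\subsection{Gaussian Priors}
\begin{thm}\label{t1}
Assume (A.3), and let $p$, $T$ and $\Sigma$ be arbitrary.
\begin{enumerate}
\item[(a)] For $q\in(0,1)$, the portfolio $v$ of Algorithm \ref{a1} satisfies $\E\|v\|_0=qp$ and $\E u(v)\ge\psi(q)U$.
\item[(b)] For $k=1,\dots,p$, we have $U_k^{\mathrm{cap}}\ge\big(\psi(k/p)-Cp^{-1/12}\big)U$.
\item[(c)] If $\Sigma=I$ and the $a_j$ are equal, then $U_{qp}=\psi(q)U$.
\end{enumerate}
\end{thm}

Parts (a) and (c) solve the extremal problem exactly: $\inf_{\Sigma,A}U_{qp}/U=\psi(q)$ for each $p$ and $T$. The bound is relative to $U$, so it remains informative when $p$ is so large that little can be learned and $U$ is close to zero.

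\subsection{Independent Symmetric Priors in High Dimensions}
\begin{thm}\label{t2}
For every $\epsilon>0$ there is $d_0>0$, depending only on $\epsilon$, with the following property. If (A.2) holds and $T\theta/p\le d_0$, then for every $\Sigma$ and every $q\in(0,1)$,
\[
U_{qp}\ge(\psi(q)-\epsilon)\,U .
\]
\end{thm}

By Theorem \ref{t1}(c) the constant is sharp. In high dimensions, therefore, an uncorrelated market with a Gaussian prior is asymptotically the worst case over covariance matrices and over priors satisfying (A.2). The product $T\theta$ is the number of years of data times the prior mean of the annualized maximal squared Sharpe ratio. If $\theta$ is bounded, the hypothesis holds once $p/T$ is large.

The posterior mean has no closed form here. The proof shows that it equals a coordinatewise function of Gaussian noise plus a remainder of small gross exposure. Each coordinate function is a mixture of hyperbolic sines, and among these the linear function is the most costly to threshold. The theorem does not provide a fast algorithm for computing $\bar w$.

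\subsection{Estimated Covariance}
\begin{thm}\label{t3}
Assume (A.3), $p\ge T\ge8$ and $\max(\theta^{1/6},T^{-1/2})\le\delta\le1$. For every $\Sigma$ and every $q\in(0,1)$, the portfolio $v$ of Algorithm \ref{a2} satisfies
\[
\E\|v\|_0\le(q+C\delta)p,\qquad \E u(v)\ge(\psi(q)-C\delta)\,U .
\]
\end{thm}

The rule uses the prior scales $a_j$ but not $\Sigma$, whereas the benchmark $U$ is allowed to use $\Sigma$. There is no upper bound on $p$. Since $\theta$ is measured per period, $\theta\to0$ corresponds to frequent sampling. In this sense the theorem is a high-dimensional version of the observation of \citet{merton} that covariances are easier to learn than means. We have not tried to optimize the exponent $1/6$.

\subsection{General Sign-Symmetric Priors}
\begin{thm}\label{t4}
Assume (A.1), and let $p$, $T$ and $\Sigma$ be arbitrary. Then
\begin{equation}\label{nohedge}
\sum_{j=1}^p\Sigma_{jj}\,\E\bar w_j^2\le\E\,\bar w'\Sigma\bar w .
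\end{equation}
Keeping $k$ positions of $\bar w$ chosen uniformly at random gives expected utility at least $(k/p)U$, so $U_k^{\mathrm{cap}}\ge(k/p)U$. If $\Sigma=I$ and the $w_j$ are independent random signs, then $U_k/U\to k/p$ as $T\to\infty$.
\end{thm}

Inequality \eqref{nohedge} says that, on average, the positions of the Bayes portfolio do not offset one another. The last statement shows that the restriction on $T\theta/p$ in Theorem \ref{t2} cannot be removed.

\section{Conclusion}
A sparse portfolio does not need a sparse market. With Gaussian returns, known covariance and independent centered Gaussian priors, holding half of the assets on average keeps more than $96\%$ of the attainable ex ante Sharpe ratio under any correlations. The same sharp constant governs all independent symmetric priors as $T\theta/p\to0$. Under Gaussian priors it is reached without knowing the covariance when $p\ge T\to\infty$ and $\theta\to0$.

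All of our results are averages over the prior, and they do not cover budget or short-sale constraints, serial dependence, or performance in recessions. Theorems \ref{t2} and \ref{t3} control only the average number of holdings. We leave open whether they hold under a hard cap, and whether $\psi(q)$ is valid at every sample size for scale mixtures of Gaussian priors.

\appendix
\section{Appendix}

For Theorems \ref{t1}--\ref{t3} we work in the coordinates \eqref{std}, so a vector $v$ stands for the portfolio $Av$. Put
\[
\bar x=\E[x\mid\xi],\qquad V=TU=\E\|\bar x\|_G^2,\qquad d=T\theta/p=\tr(G)/p .
\]
By \eqref{basic}, a rule $v$ keeps the fraction $1-\E\|v-\bar x\|_G^2/V$ of $U$, and $V\ge2\E\,x'Gv-\E\|v\|_G^2$. Take $v=(I+G)^{-1}\xi$ and use the convexity of $\lambda h(\lambda)$ twice. Under (A.2) this gives
\begin{equation}\label{Vlow}
V\ge\tr Gh(G)\ge\sum_js_j^2h(s_j^2)\ge p\,d\,h(d).
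\end{equation}
Under (A.3), $\bar x=(I+G)^{-1}\xi\sim\N(0,h(G))$ and $V=\tr Gh(G)$. Finally, Cauchy--Schwarz and $\E Z^4=3$ give
\begin{equation}\label{mod}
|\psi(q)-\psi(q')|\le\sqrt{3|q-q'|}.
\end{equation}

\subsection{Two Lemmas}

\begin{lem}\label{l1}
Let $X\sim\N(0,\Omega)$. Let $f_1,\dots,f_p$ be odd functions, possibly random but independent of $X$ and $Z$, with $\E f_j(Z)^2\le\beta$. Put $y_j=\Omega_{jj}^{1/2}f_j(\Omega_{jj}^{-1/2}X_j)$, with $y_j=0$ if $\Omega_{jj}=0$. Then:
\begin{enumerate}
\item[(a)] $\E yy'\preceq\beta\|\Omega\|I$.
\item[(b)] If $\Omega$ and $Q$ are nonnegative nondecreasing functions of $G$, then $\E\|y\|_Q^2\le\beta\tr(Q\Omega)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P$ be the correlation matrix of the nondegenerate coordinates of $X$. Let $c_{n,j}$ be the coefficients of $f_j$ in the orthonormal Hermite basis, so that $c_{0,j}=0$. Mehler's formula gives $\E yy'=\Omega\circ M$, where
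\[
M_{ij}=\sum_{n\ge1}\E[c_{n,i}c_{n,j}]\,P_{ij}^{\,n-1},
\]
and the rows and columns of degenerate coordinates are set to zero. By the Schur product theorem $M\succeq0$, and by Parseval's identity $M_{jj}\le\beta$. Hence $\Omega\circ M\preceq\|\Omega\|\,I\circ M\preceq\beta\|\Omega\|I$, which is (a).

For (b), write $Q=\int_0^\infty\Pi_s\,ds$ and $\Omega=\int_0^\infty\widetilde\Pi_t\,dt$ with the projections $\Pi_s=\one\{Q>s\}$ and $\widetilde\Pi_t=\one\{\Omega>t\}$. Both project onto leading eigenspaces of $G$, so their ranges are nested. Also $0\preceq\widetilde\Pi_t\circ M\preceq\beta I$ and $\tr(\widetilde\Pi_t\circ M)\le\beta\tr\widetilde\Pi_t$. Therefore
\[
\tr\big(\Pi_s(\widetilde\Pi_t\circ M)\big)\le\beta\min(\tr\Pi_s,\tr\widetilde\Pi_t)=\beta\tr(\Pi_s\widetilde\Pi_t).
\]
Integrate over $s$ and $t$.
\end{proof}

Write $|b|_1=\sum_js_j|b_j|$ for the volatility-weighted gross exposure. Note that $|b|_1\le\sqrt{pd}\,\|b\|$.

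\begin{lem}\label{l2}
Let $b\in\mathbb R^p$.
\begin{enumerate}
\item[(a)] For $\tau>0$ there is a random $\widetilde b$ with $\E\widetilde b=b$, $\E\|\widetilde b\|_0\le|b|_1/\tau$ and $\E\|\widetilde b-b\|_G^2\le\tau|b|_1$.
\item[(b)] Step 4 of Algorithm \ref{a2} with $n$ draws gives $\E\widetilde b=b$, $\|\widetilde b\|_0\le n$ and $\E\|\widetilde b-b\|_G^2\le pd\|b\|^2/n$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), let $\widetilde b_j$ equal $b_j/\pi_j$ with probability $\pi_j=\min(1,s_j|b_j|/\tau)$ and zero otherwise, independently over $j$. The mean squared error is $\sum_{j:b_j\ne0}s_j^2b_j^2(1/\pi_j-1)\le\tau|b|_1$. For (b), one draw has mean $b$ and mean squared $G$-norm $\sum_{j:b_j\neq0}G_{jj}b_j^2/\pi_j\le\tr(G)\|b\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

(a) Each asset is held with probability $q$. The discarded part of $\bar x$ is the vector $y$ of Lemma \ref{l1} with $\Omega=h(G)$ and $f_j(t)=t\one\{|t|\le z_q\}$. Part (b) of that lemma with $Q=G$ gives $\E\|y\|_G^2\le(1-\psi(q))V$.

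(b) Let $\delta=p^{-1/6}$ and $q=k/p-3\delta$. If $q\le0$, the claim follows from \eqref{mod} and $U_k^{\mathrm{cap}}\ge0$. Otherwise, let $\widetilde G$ be $G$ with its eigenvalues clipped to $[\delta d,\,d/\delta^2]$. Define the observable vector
\[
X=h(\widetilde G)^{1/2}h(G)^{-1/2}\bar x\sim\N(0,h(\widetilde G)).
\]
Then $\bar x-X=b^-+b^+$, where $b^-$ and $b^+$ lie in the eigenspaces of $G$ with eigenvalues below $\delta d$ and above $d/\delta^2$, respectively. By \eqref{Vlow},
\[
\E\|b^-\|_G^2\le p\,\delta d\,h(d)\le\delta V,\qquad
\E\|b^+\|^2\le\delta^2V/d,\qquad
\tr Gh(\widetilde G)\le(1+\delta)V .
\]
Discard the coordinates of $X$ that lie within $z_q$ standard deviations of zero, and call the discarded part $y$. Lemma \ref{l1}(b) gives $\E\|y\|_G^2\le(1-\psi(q))(1+\delta)V$. Lemma \ref{l2}(b) with $\lceil\delta p\rceil$ draws replaces $b^+$ by $\widetilde b$ with $\E\|\widetilde b-b^+\|_G^2\le\delta V$. So $v=X-y+\widetilde b$ satisfies
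\[
\E\|v-\bar x\|_G^2\le(1-\psi(q)+C\sqrt\delta)V .
\]

It remains to enforce the cap. The correlation matrix $P$ of $X$ has $\|P\|\le h(d/\delta^2)/h(\delta d)\le\delta^{-3}$, so $\sum_{ij}P_{ij}^2\le p\delta^{-3}$. The function $\one\{|t|>z_q\}$ is even, so its Hermite expansion has no linear term. Mehler's formula then gives $\operatorname{Var}\|X-y\|_0\le\sum_{ij}P_{ij}^2$. By Chebyshev's inequality, the event $\|X-y\|_0>(q+\delta)p$ has probability at most $1/(p\delta^5)=\delta$. On that event replace $v$ by zero. Since $\E\|\bar x\|_G^4\le3V^2$, this adds at most $\sqrt{3\delta}\,V$ to the loss. The resulting rule never holds more than $(q+3\delta)p=k$ assets, and \eqref{mod} finishes the proof.

(c) Here $\bar w_j=\sqrt{U/p}\,Z_j$ with $Z_j$ standard normal. If $\E\|v\|_0\le qp$, then by \eqref{basic}
\[
\E u(v)\le\frac Up\sum_j\E\big[Z_j^2\one\{v_j\ne0\}\big]\le U\big(\E(Z^2-z_q^2)_++qz_q^2\big)=\psi(q)U .
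\]
Part (a) gives equality. \qed

\subsection{Proof of Theorem \ref{t2}}

Fix $L\ge2$ and $\gamma\in(0,1]$. Assume $d\le1$, and for now assume $z_q\le L$.

\medskip\noindent\textit{Step 0: Preparations.}
Let $\Pi=\one\{G\le\gamma\}$, $H=G\Pi$, $\tilde s_j=\sqrt{H_{jj}}$ and $\eta=\Pi\zeta\sim\N(0,H)$. Then $\Pi\xi=\eta+Hx$. From \eqref{Vlow} we have
\begin{equation}\label{traces}
\tr H^2\le2V,\qquad \tr(G-H)\le\frac{2V}\gamma,\qquad \sum_js_j^2\min(4,s_j^2)\le5V,\qquad pd\le\sqrt{2pV}.
\end{equation}

Define $\nu_b(t)=e^{-b^2/2}\sinh(bt)/b$, with $\nu_0(t)=t$. These functions have three properties.
\begin{enumerate}
\item[(i)] $\nu_b$ is odd, and $\nu_b(t)/t$ is positive and nondecreasing for $t>0$.
\item[(ii)] If $Z$ and $Z'$ are jointly standard normal with correlation $\rho$, then $\E[\nu_b(Z')\mid Z]=\rho\,\nu_{\rho b}(Z)$.
\item[(iii)] $\E[\,|\nu_b(Z)|;\,|Z|>L]\le2/L$.
\end{enumerate}
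Property (i) follows from the power series, and (ii) from the normal moment generating function. For $b>0$ the left side of (iii) equals $\Pr(|Z-L|<b)/b$. This is at most $2/L$ if $b\ge L/2$, and at most $2\varphi(L/2)\le2/L$ otherwise. The case $b=0$ follows by a limit.

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $[-L,L]$ and to zero outside $[-L-1,L+1]$. For $s>0$ define
\[
N_j(s,t)=\E\big[x_je^{x_jt-s^2x_j^2/2}\big]=s\,\E\big[x_j^2\,\nu_{sx_j}(t/s)\big],\qquad f_j(s,t)=\chi(t/s)N_j(s,t),
\]
and let both be zero at $s=0$. The second equality uses the symmetry of $x_j$. Since $\E x_j^2=1$, the function $t\mapsto N_j(s,st)/s$ is a probability mixture of the $\nu_b$.

For $\Gamma(b,t)=\chi(t)\nu_b(t)$, the functions $\Gamma$, $\partial_t\Gamma$, $t\,\partial_t\Gamma$, $\partial_t^2\Gamma$ and $b\,\partial_b\Gamma$ are bounded on $\mathbb R^2$. Differentiating $f_j(s,t)=s\,\E[x_j^2\Gamma(sx_j,t/s)]$ gives
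\begin{equation}\label{smooth}
|f_j|\le C_Ls,\qquad|\partial_sf_j|\le C_L,\qquad|\partial_tf_j|\le C_L,\qquad|\partial_t^2f_j|\le C_L/s,
\end{equation}
where $C_L$ depends only on $L$. Define the vectors $N$, $F$, $\widehat F$ and $y$ by
\[
N_j=N_j(\tilde s_j,\eta_j),\quad F_j=f_j(\tilde s_j,\eta_j),\quad \widehat F_j=f_j(\tilde s_j,(\Pi\xi)_j),\quad y_j=F_j\one\{|\eta_j|\le z_q\tilde s_j\}.
\]
The vector $\widehat F$ is a function of the data, and \eqref{smooth} gives
\begin{equation}\label{FF}
\E\|\widehat F-F\|^2\le C_L^2\,\E\|Hx\|^2\le2C_L^2V .
\end{equation}

\medskip\noindent\textit{Step 1: $\bar x-F$ has small gross exposure.}
The likelihood of $x$ is proportional to $\exp(x'\xi-x'Gx/2)$. By independence, $x_j^*=\E[x_j\mid\xi,(x_l)_{l\ne j}]$ depends only on $t_j=\xi_j-\sum_{l\ne j}G_{jl}x_l=\zeta_j+s_j^2x_j$. Explicitly,
\[
x_j^*=N_j(s_j,t_j)/\Lambda_j(t_j),\qquad\Lambda_j(t)=\E e^{x_jt-s_j^2x_j^2/2}.
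\]
Here $\Lambda_j$ is the density of $t_j$ with respect to the law of $\zeta_j$. Pinsker's inequality gives $\E|e^{bZ-b^2/2}-1|\le\min(2,|b|)$, so $\E|\Lambda_j(\zeta_j)-1|\le\min(2,s_j)$. Together with (iii) and \eqref{smooth}, this yields
\[
\E|x_j^*-f_j(s_j,t_j)|=\E|N_j(s_j,\zeta_j)-\Lambda_j(\zeta_j)f_j(s_j,\zeta_j)|\le\frac{2s_j}L+C_Ls_j\min(2,s_j).
\]
Both $s_j-\tilde s_j$ and $\E|\zeta_j-\eta_j|$ are at most $(G-H)_{jj}^{1/2}$. Hence \eqref{smooth} also gives
\[
\E|f_j(s_j,t_j)-f_j(s_j,\zeta_j)|\le C_Ls_j\min(2,s_j),\qquad
\E|f_j(s_j,\zeta_j)-F_j|\le2C_L(G-H)_{jj}^{1/2}.
\]
Since $\bar x_j-\widehat F_j=\E[x_j^*-\widehat F_j\mid\xi]$, Jensen's inequality gives
\[
\E|\bar x_j-F_j|\le\E|x_j^*-F_j|+2\,\E|\widehat F_j-F_j|.
\]
Multiply by $s_j$, sum over $j$, and apply Cauchy--Schwarz with \eqref{traces} and \eqref{FF}. We obtain
\begin{equation}\label{gross}
\E|\bar x-F|_1\le\frac{2pd}L+2C_L\sqrt{pd}\Big(\sqrt{5V}+\sqrt{2V/\gamma}+\sqrt{2V}\Big)\le\Big(\frac3L+11C_L\sqrt{d/\gamma}\Big)\sqrt{pV}.
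\end{equation}

\medskip\noindent\textit{Step 2: The linear function is the worst case.}
Put
\[
W=\E\,F'HN,\qquad\beta=\frac{\E[Z^2;\,|Z|\le z_q]}{\E[Z^2;\,|Z|\le L]}.
\]
The number $W$ is finite because $F$ is bounded and $N$ is integrable. We claim that
\begin{equation}\label{pair}
\E\|F\|_H^2\le W,\qquad\E\|y\|_H^2\le\beta W .
\end{equation}
We compare the three double sums term by term. Fix $i,j$ with $H_{ij}\ne0$, allowing $i=j$. Let $Z=\eta_i/\tilde s_i$ and $Z'=\eta_j/\tilde s_j$, with correlation $\rho=H_{ij}/(\tilde s_i\tilde s_j)$.

If $f$ and $g$ are odd and nonnegative on $(0,\infty)$, then $\rho\,\E[f(Z)g(Z')]\ge0$. The reason is that $\E[g(Z')\mid Z]$ is zero or has the sign of $\rho Z$. Now $y_j$, $F_j$, $N_j-y_j$ and $N_j-F_j$ are all functions of this type. It follows that
\[
H_{ij}\E F_iF_j\le H_{ij}\E F_iN_j,\qquad H_{ij}\E y_iy_j\le H_{ij}\E y_iN_j .
\]
The first inequality proves the first claim. By (i) and (ii), $H_{ij}N_i\,\E[N_j\mid Z]=H_{ij}^2Z^2\omega(|Z|)$ for a nonnegative nondecreasing function $\omega$. Monotonicity of $\omega$ gives
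\[
H_{ij}\E y_iN_j=H_{ij}^2\E[Z^2\omega(|Z|);|Z|\le z_q]\le\beta H_{ij}^2\E[Z^2\omega(|Z|);|Z|\le L]\le\beta H_{ij}\E F_iN_j .
\]
This proves the second claim.

\medskip\noindent\textit{Step 3: $W$ is not much larger than $V$.}
Since $\Pi\widehat F$ is a rule, $V\ge2\E\,x'H\widehat F-\E\|\widehat F\|_H^2$. Fix $i,j$ with $H_{ij}\ne0$. Write $f=f_i(\tilde s_i,\cdot)$ and $\Delta=\sum_{l\ne j}H_{il}x_l$, so that $\widehat F_i=f(\eta_i+H_{ij}x_j+\Delta)$. We have $\E|\Delta|\le(H^2)_{ii}^{1/2}\le\sqrt\gamma\,\tilde s_i$.

The Gaussian shift formula $\E f(\eta_i+H_{ij}b)=\E[f(\eta_i)e^{b\eta_j-b^2H_{jj}/2}]$ shows that
\[
\E[x_jf(\eta_i+H_{ij}x_j)]=\E F_iN_j .
\]
Because $x_j$ is centered and independent of $(\eta,\Delta)$,
\[
\E x_j\widehat F_i-\E F_iN_j=\E\,x_j\big\{f(\eta_i+H_{ij}x_j+\Delta)-f(\eta_i+H_{ij}x_j)-f(\eta_i+\Delta)+f(\eta_i)\big\}.
\]
By \eqref{smooth} this is at most $(C_L/\tilde s_i)|H_{ij}|\,\E|\Delta|\le C_L\sqrt\gamma\,|H_{ij}|$ in absolute value. Multiplying by $H_{ij}$ and summing gives $\E\,x'H\widehat F\ge W-2C_L\sqrt\gamma\,V$.

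Next, \eqref{FF}, \eqref{pair} and $H\preceq\gamma I$ give $\E\|\widehat F\|_H^2\le(\sqrt W+C_L\sqrt{2\gamma V})^2$. Writing $\varrho=\sqrt{W/V}$ and $c=C_L\sqrt\gamma$, we have shown that
\[
1\ge2\varrho^2-4c-(\varrho+\sqrt2c)^2,\qquad\text{that is,}\qquad(\varrho-\sqrt2c)^2\le(1+2c)^2 .
\]
Therefore
\begin{equation}\label{WV}
W\le(1+4C_L\sqrt\gamma)^2\,V .
\end{equation}

\medskip\noindent\textit{Step 4: The sparse rule.}
Decompose
\[
\bar x=(F-y)+b+\Pi y,\qquad b=(\bar x-F)+(I-\Pi)y .
\]
The first term has at most $qp$ nonzero entries on average. The last term satisfies $\|\Pi y\|_G^2=\|y\|_H^2$.

By \eqref{traces}, $I-\Pi$ has rank at most $2V/\gamma^2$. By Lemma \ref{l1}(a), $\E yy'\preceq C_L^2\gamma I$. Hence $\E\|(I-\Pi)y\|^2\le2C_L^2V/\gamma$. Combining this with \eqref{gross},
\[
\E|b|_1\le\alpha\sqrt{pV},\qquad\alpha=3/L+13C_L\sqrt{d/\gamma}.
\]
Apply Lemma \ref{l2}(a) to $b$ with $\tau=\sqrt{V/p}$, conditionally on $(x,\zeta)$, and put $v=F-y+\widetilde b$. Since $\widetilde b$ is conditionally unbiased, \eqref{pair} and \eqref{WV} give
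\[
\E\|v\|_0\le(q+\alpha)p,\qquad\E\|v-\bar x\|_G^2\le\big(\beta(1+4C_L\sqrt\gamma)^2+\alpha\big)V .
\]
This $v$ depends on the unobserved noise. However, both bounds concern only the joint law of $(v,\xi)$, so they also hold for the rule that draws $v$ from its conditional law given $\xi$. Thus
\[
\frac{U_{(q+\alpha)p}}U\ge1-\frac{(1-\psi(q))(1+4C_L\sqrt\gamma)^2}{\E[Z^2;\,|Z|\le L]}-\alpha .
\]
If $z_q>L$ the right side is negative, so the inequality holds for all $q\in(0,1)$.

Choose $L$ large, then $\gamma$ small, then $d_0$ small. For $d\le d_0$ we can arrange that the right side is at least $\psi(q)-\epsilon/2$ for all $q$, and that $\sqrt{3\alpha}\le\epsilon/2$. For $q>\alpha$, apply the inequality at $q-\alpha$ and use \eqref{mod}. For $q\le\alpha$, we have $\psi(q)\le\epsilon$ and there is nothing to prove. \qed

\subsection{A Lemma for Theorem \ref{t3}}

By normality, $(x,\zeta)$, $(\widehat s_j)_{j\le p}$ and $\widehat G$ are mutually independent. We may write $\widehat G=G^{1/2}\Xi'\Xi G^{1/2}/n$, where $\Xi$ is an $n\times p$ standard Gaussian matrix and $n\ge T/4$. Define
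\[
R_\gamma=\gamma(G+\gamma I)^{-1},\qquad\widehat R_\gamma=\gamma(\widehat G+\gamma I)^{-1},\qquad D_\gamma=\widehat R_\gamma-R_\gamma .
\]
Then $\widehat x-\bar x=D_1\xi$. Let $\kappa\ge1$ be the smallest number such that $G\preceq\kappa(\widehat G+\theta I)$.

\begin{lem}\label{l3}
Under the assumptions of Theorem \ref{t3}:
\begin{enumerate}
\item[(a)] $\E\kappa^4\le C$.
\item[(b)] For $\gamma\in[\theta,1]$ and fixed $v$, $\ \big(\E\|D_\gamma v\|_{G+\widehat G+\gamma I}^4\big)^{1/2}\le C(\theta/\gamma)\|R_\gamma v\|_G^2$.
\item[(c)] $\E(\widehat x_j-\bar x_j)^2\le C\theta s_j^2$ for every $j$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We use the following bound of \citet{kl}. If $\widehat S$ is the second moment matrix of $n$ i.i.d.\ $\N(0,S)$ vectors, $\|S\|\le1$ and $t\ge1$, then with probability at least $1-e^{-t}$,
\[
\|\widehat S-S\|\le C\Big(\sqrt{(\tr S+t)/n}+(\tr S+t)/n\Big).
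\]
Apply it to $S=G(G+c_0\theta I)^{-1}$, whose trace is at most $T/c_0$, with $t=T/c_0$. For a large absolute constant $c_0$ and $T\ge c_0$, it gives $\widehat G\succeq G-\frac12(G+c_0\theta I)$ with probability at least $1-e^{-T/c_0}$. On this event $\kappa\le c_0$. Moreover $\kappa\le T$ always, because $\|G\|\le T\theta$. This proves (a).

(b) The resolvent identity gives $D_\gamma v=(\widehat G+\gamma I)^{-1}(G-\widehat G)R_\gamma v$. Hence
\[
\|D_\gamma v\|_{G+\widehat G+\gamma I}^2\le(1+\kappa)\,\|(G-\widehat G)R_\gamma v\|^2/\gamma .
\]
For fixed $b$ we have $\E\|(G-\widehat G)b\|^2=(\|b\|_G^2\tr G+b'G^2b)/n\le8\theta\|b\|_G^2$. The squared norm is a polynomial of degree four in Gaussian variables, so its $L^4$ norm is at most $C$ times its $L^1$ norm \citep[Chapter 5]{janson}. Cauchy--Schwarz and (a) now give (b).

(c) For fixed $v_1,v_2$, the gradient of $v_1'\widehat R_1v_2$ with respect to $\Xi$ has Frobenius norm at most
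\[
n^{-1/2}\big(\|\widehat R_1v_1\|_G\|\widehat R_1v_2\|_{\widehat G}+\|\widehat R_1v_1\|_{\widehat G}\|\widehat R_1v_2\|_G\big).
\]
By (b), and because $\|R_1v\|_{\widehat G}^2$ is distributed as $\|R_1v\|_G^2\chi^2_n/n$, we have $\E\|\widehat R_1v\|_{G+\widehat G}^4\le C\|R_1v\|_G^4$. The Gaussian Poincar\'e inequality with $v_1=e_j$ and $v_2=\xi$ therefore gives
\[
\E\operatorname{Var}(\widehat x_j\mid\xi)\le Cs_j^2\,\E\|\bar x\|_G^2/n\le C\theta s_j^2,
\]
where we used $V\le T\theta$.

It remains to bound the conditional mean $(\E D_1)\xi$. Fix an orthonormal eigenbasis of $G$. The law of $\widehat G$ is invariant under conjugation by the reflection of any basis vector, so $\E D_1$ is diagonal in this basis. By (b) and Jensen's inequality, its entry $\mu$ at an eigenvalue $\lambda$ of $G$ satisfies $(1+\lambda)\mu^2\le C\theta$. Since $\xi$ has covariance $G(I+G)$, the covariance of $(\E D_1)\xi$ is at most $C\theta G$.
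\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Put $\gamma=\delta^4$. Then $\theta/\gamma\le\delta^2$, and $d\le\theta$ because $p\ge T$. The ratios $\rho_j=\widehat s_j/s_j$ are square roots of normalized chi-square variables with at least $T/4$ degrees of freedom, so $\E|\log\rho_j|\le C/\sqrt T\le C\delta$. We also use the fact that $\Pr(|Z|>e^t)$ and $\E[Z^2;|Z|\le e^t]$ are Lipschitz functions of $t$.

\medskip\noindent\textit{Number of holdings.}
Coordinate $j$ of $\widehat x-y$ vanishes unless $|\widehat x_j|>z_q\widehat s_j$. The variable $\bar x_j$ is centered normal with variance $h(G)_{jj}\le s_j^2$, and it is independent of $\rho_j$. By Lemma \ref{l3}(c),
\[
\Pr(|\widehat x_j|>z_q\widehat s_j)\le\Pr(|Z|>z_q\rho_j-\delta)+C\theta/\delta^2\le q+C\delta .
\]
The hedge adds at most $\lceil\delta p\rceil\le2\delta p$ assets.

\medskip\noindent\textit{A Gaussian proxy for the discarded part.}
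Let $y_j^*=\widehat s_j\,g_\delta(\zeta_j/\widehat s_j)$. The vector $y^*$ is independent of $\widehat G$. The difference $\bar x-\zeta=h(G)(x-\zeta)$ is Gaussian with mean squared norm $\tr h(G)^2(I+G)=V$. Since $g_\delta$ is Lipschitz with constant $1/\delta$, Lemma \ref{l3}(b) applied to $D_1\xi$ gives
\begin{equation}\label{yy}
(\E\|y-y^*\|^4)^{1/2}\le\delta^{-2}(\E\|\widehat x-\zeta\|^4)^{1/2}\le CV/\delta^2 .
\end{equation}
Apply Lemma \ref{l1}(b) with $\Omega=G$, $Q=\min(G,\gamma)$ and $f_j(t)=\rho_jg_\delta(t/\rho_j)$. We have
\[
\E f_j(Z)^2\le\E[Z^2;\,|Z|\le(1+\delta)\rho_jz_q]\le1-\psi(q)+C\delta,
\]
and $\min(\lambda,\gamma)\le(1+\gamma)h(\lambda)$. Therefore
\begin{equation}\label{ystar}
\E\|y^*\|_Q^2\le(1-\psi(q)+C\delta)V .
\end{equation}

\medskip\noindent\textit{Utility.}
Since $y-b=\widehat R_\gamma y$, the output $v=\widehat x-y+\widetilde b$ satisfies
\[
v-\bar x=-R_\gamma y^*+\big\{D_1\xi-D_\gamma y^*-\widehat R_\gamma(y-y^*)\big\}+(\widetilde b-b).
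\]
The mean squared $G$-norm of the first term is bounded by \eqref{ystar}, because $R_\gamma GR_\gamma\preceq Q$. For the terms in braces, independence, Lemma \ref{l3} and \eqref{yy} give
\begin{gather*}
\E\|D_1\xi\|_G^2\le C\theta V,\qquad\E\|D_\gamma y^*\|_G^2\le C(\theta/\gamma)V,\\
\E\|\widehat R_\gamma(y-y^*)\|_G^2\le\gamma\,\E\big[\kappa\|y-y^*\|^2\big]\le C\gamma V/\delta^2 .
\end{gather*}
Each of these is at most $C\delta^2V$.

For the last term, $b=(I-\widehat R_\gamma)y$ implies
\[
\|b\|\le\|y-y^*\|+\|(I-R_\gamma)y^*\|+\|D_\gamma y^*\| .
\]
Since $(I-R_\gamma)^2\preceq Q/\gamma$, the bounds \eqref{yy}, \eqref{ystar} and Lemma \ref{l3}(b) give $\E\|b\|^2\le CV/\gamma$. By Lemma \ref{l2}(b),
\[
\E\|\widetilde b-b\|_G^2\le CdV/(\delta\gamma)\le C\delta V .
\]
This term has conditional mean zero, so it is orthogonal to the others. Altogether, $\E\|v-\bar x\|_G^2\le(1-\psi(q)+C\delta)V$. \qed

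\subsection{Proof of Theorem \ref{t4}}

We return to the original coordinates, and first suppose that $w$ is bounded. For positive definite $Q$, let $\mathcal I(Q)$ be the mutual information between $w$ and $Q^{1/2}w+\zeta_0$, where $\zeta_0\sim\N(0,I)$ is independent of $w$. The function $\mathcal I$ is concave and differentiable, and its gradient is half the expected posterior covariance matrix of $w$ \citep{lamarca,reeves}. Observing $\widehat m$ is equivalent to this experiment with $Q=T\Sigma$, where the gradient equals $\frac12(\E ww'-\E\bar w\bar w')$.

Let $J$ be a diagonal matrix of signs. By (A.1), $\mathcal I(JQJ)=\mathcal I(Q)$, so concavity gives
\[
0\le\tr\big\{(\E ww'-\E\bar w\bar w')(J\Sigma J-\Sigma)\big\}.
\]
The matrix $\E ww'$ is diagonal, and $J\Sigma J-\Sigma$ has zero diagonal. Hence $\E\,\bar w'(\Sigma-J\Sigma J)\bar w\ge0$.

For unbounded $w$, apply this to the prior conditioned on $\|w\|\le n$, which still satisfies (A.1). Let $\ell(t\mid w)$ be the density of $\widehat m$, and put $f_n(t)=\E[\ell(t\mid w);\|w\|\le n]$ and $g_n(t)=\E[w\,\ell(t\mid w);\|w\|\le n]$. The inequality reads
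\[
\int\frac{g_n(t)'(\Sigma-J\Sigma J)g_n(t)}{f_n(t)}\,dt\ge0 .
\]
By Cauchy--Schwarz, $\|g_n(t)\|^2/f_n(t)\le\E[\|w\|^2\ell(t\mid w)]$, which is integrable in $t$. Dominated convergence gives the inequality for the original prior. Averaging over all $J$ proves \eqref{nohedge}.

Now discard $p-k$ positions uniformly at random. A given position is discarded with probability $\pi_1=1-k/p$, and a given pair with probability $\pi_2\le\pi_1$. By \eqref{basic} and \eqref{nohedge}, the expected loss is
\[
\pi_2U+(\pi_1-\pi_2)\sum_j\Sigma_{jj}\E\bar w_j^2\le(1-k/p)\,U .
\]
Finally, if $\Sigma=I$ and $w_j=\pm1$, then $u(v)=\sum_j(2v_jw_j-v_j^2)\le\|v\|_0$. So $U_k\le k$, while $U\to p$ as $T\to\infty$. \qed

\end{document}
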